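# The cost of immediate cycle detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategies that watch the labeling method for shortest paths without altering it and signal only after its parent graph has had a cycle. We show that if such a strategy must notice cycles that persist for $\Delta\le n$ labeling operations, then its optimal amortized cost per operation is $\Theta(\log(2n/\Delta))$. Thus immediate detection costs $\Theta(\log n)$, and constant cost forces a delay of $\Omega(n)$. The lower bound holds in the cell-probe model with $O(\log n)$-bit cells, allows polynomially small error probability, and uses executions in which no cycle ever appears. If arcs are revealed only when examined, it applies already to the first pass of the Bellman–Ford–Moore algorithm. We also give two results on strategies outside this class. Subtree disassembly can slow the Bellman–Ford–Moore algorithm by a factor of $\Omega(n)$. A strategy that may stop early can find a negative cycle, at constant amortized cost, within $n$ operations of the first parent cycle, even if that cycle disappears.

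**Key words.** shortest paths – negative-length cycles – labeling method – lower bounds – cell-probe model

## 1. Introduction

A *cycle detection strategy* tells a labeling algorithm for shortest paths when to stop and report a negative cycle. The usual evidence is a cycle in the graph $G_p$ of parent pointers. Cherkassky and Goldberg [4] survey such strategies and single out two goals. A strategy should have low amortized cost, and it should be *immediate*, noticing the first cycle of $G_p$ as it forms.

On networks with $n$ vertices, the strategies of [4] that inspect $G_p$ fall into three groups. Walk to the root and subtree traversal are immediate, but can spend $\Theta(n)$ time on a labeling operation. Dynamic trees [13] reduce this to $O(\log n)$. Amortized search has constant cost, but inspects $G_p$ only once per $\Omega(n)$ units of work. Tarjan's subtree disassembly [14] meets both goals, but changes the algorithm to which it is applied.

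We show that no strategy can meet both goals if it leaves the algorithm alone and waits for a cycle of $G_p$. For such strategies, a delay of $\Delta$ operations costs $\Theta(\log(2n/\Delta))$ per operation. Dynamic trees and amortized search are the two ends of this trade-off, and both are optimal. The result concerns the overhead of cycle detection. For faster shortest path algorithms based on other ideas, see [7].

The closest earlier result is the $\Omega(\log n)$ bound of Pătraşcu and Demaine [9] for dynamic connectivity. It has been transferred to pointer following [5] and to detecting long cycles in dynamic graphs [2]. These bounds concern structures that answer queries, or that keep working as cycles come and go. A cycle detection strategy does neither. On our hard executions it has nothing to report at all.

We use the framework of [9]: layers joined by permutations, a binary tree over time, and separators for sets of memory cells (see also [10]). In [9] the structure must verify that two permutations of $W$ elements are equal, which happens with probability $1/W!$. Acyclicity of $G_p$ says only that the product of two permutations is a single cycle, which happens with probability $1/W$.

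Raz and Spieker [12] proved that certifying the latter property takes $\Omega(W\log\log W)$ bits of communication. Zhang [16] recently obtained the optimal bound $\Omega(W\log W)$. We need a form of this fact that tolerates errors and holds for many pairs at once, and we prove it from scratch. We claim no novelty for its error-free case.

Section 2 gives definitions, and Section 3 describes the model and states the trade-off. Section 4 treats pairs of permutations. Section 5 constructs the hard problem family, and Section 6 proves the lower bound. Section 7 gives the upper bounds. Section 8 shows what subtree disassembly can cost, and Section 9 contains concluding remarks.

## 2. Definitions and notation

A *network* is a directed graph $G$ with $n$ vertices, $m$ arcs, a source $s$, and arc lengths $\ell$. The labeling method keeps a label $d(v)$ and a parent $p(v)$ for each vertex. At the start, $d(s)=0$, the other labels are infinite, and no vertex has a parent.

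A *labeling operation* on $(u,v)$ is legal if $d(u)+\ell(u,v)<d(v)$. It sets $d(v)=d(u)+\ell(u,v)$ and $p(v)=u$. An *execution* is a finite sequence of legal labeling operations. The *parent graph* $G_p$ consists of the arcs $(p(v),v)$.

**Lemma 1 (See [4]).** *Every arc $(u,v)$ of $G_p$ satisfies $d(u)+\ell(u,v)\le d(v)$, and every cycle of $G_p$ has negative length.*

To *scan* a vertex is to examine its outgoing arcs in list order and perform the labeling operations that are legal. The Bellman–Ford–Moore algorithm scans vertices from a first-in, first-out queue. A vertex whose label decreases is appended unless it is already on the queue. Pass zero is the scan of $s$, and pass one scans the vertices queued in pass zero.

Logarithms are binary, $H$ denotes entropy, and $\|\cdot\|$ is the sum of the absolute values of the entries of a vector or matrix. In a product $ba$ of permutations, $a$ is applied first.

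## 3. Monitors

A *monitor* is an online algorithm that is called after each labeling operation and may *signal*, after which it stops. It has no influence on the execution. It is *correct with delay $\Delta$* on an execution if the following conditions hold.

1. It does not signal before $G_p$ has had a cycle.
2. If $G_p$ has a cycle after each of $\Delta$ consecutive operations, it has signaled by the last of them.

A randomized monitor has *error* $\epsilon$ if it is correct with probability at least $1-\epsilon$ on each fixed execution.

Delay one is immediate detection. Walk to the root, subtree traversal, and amortized search are monitors. Subtree disassembly is not, because it changes the execution. The admissible graph search of [4] is not, because it may stop before $G_p$ has a cycle.

For lower bounds we use the *cell-probe model*. Memory consists of $2^w$ cells of $w$ bits. A *probe* reads one cell and may overwrite it. Between calls, the monitor retains only its memory. Computation, random bits, and initialization of the memory are free.

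At each call the monitor is shown, at no cost, the number of the operation, its arc and the arc's length, and all current labels. It can keep a copy of the parent pointers at one probe per operation.

**Theorem 1.** *Fix $c>0$ and let $w=O(\log n)$. Let $n$ be large and $1\le\Delta\le n/32$. Consider monitors with delay $\Delta$ and error $n^{-c}$.*

(i) *Let $2n\le M\le 2^{n/5}$. There is an $n$-vertex network with integer lengths of absolute value at most $nM$, and a distribution of executions of at most $M$ operations, on which every monitor makes $\Omega(M\log(n/\Delta))$ expected probes. This holds even if the monitor knows the network in advance.*

(ii) *There is a distribution of $n$-vertex networks, with at most $n$ arcs and integer lengths of absolute value at most $n$, such that every monitor makes $\Omega(n\log(n/\Delta))$ expected probes during passes zero and one of the Bellman–Ford–Moore algorithm. Here the monitor learns each arc only when the algorithm examines it.*

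*In both cases $G_p$ is acyclic throughout the operations considered.*

**Theorem 2.** *For $1\le\Delta\le n$ there is a deterministic monitor with delay $\Delta$ that handles $M$ operations in $O(n+M\log(2n/\Delta))$ time on a random access machine.*

Each call takes at least unit time, which covers the range $\Delta>n/32$. The two theorems therefore determine the amortized cost for all $\Delta\le n$.

## 4. Pairs of permutations

A pair $(a,b)$ of permutations of $k$ elements is *good* if $ba$ is a single $k$-cycle, and *bad* otherwise. A $1/k$ fraction of all pairs is good. The *deficiency* of a random permutation $a$ is $D(a)=\log k!-H(a)\ge0$. Throughout this section $W$ is sufficiently large.

**Lemma 2.** *Let $a$ and $b$ be independent random permutations of $W$ elements with $D(a)+D(b)\le (W\log W)/25$. Then $(a,b)$ is bad with probability greater than $W^{-2}$.*

The proof combines two known devices in one potential function: fixing values that are too likely (cf. [6]), and conditioning until further conditioning has little effect (cf. [11]). At a minimum of the potential, alternating between $a$ and $b$ resembles a Markov chain, and this chain has short closed walks.

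*Proof.* Suppose the lemma fails. A *state* consists of a size $k\in\{1,\dots,W\}$ and independent random bijections $a:X\to Y$ and $b:Y\to X$, where $X$ and $Y$ are disjoint copies of $\{1,\dots,k\}$. We view $a$ and $b$ as sets of arcs. Let $\epsilon$ be the probability that the pair is bad, and define the doubly stochastic matrices
$$\alpha(x,y)=\Pr[a(x)=y],\qquad \beta(y,x)=\Pr[b(y)=x].$$
Let $\varphi(t)=t/(1+Wt)$. On $[0,1]$ this function is concave and increasing, with slope at most one. Let $\Phi(\alpha)$ be the sum of $\varphi$ over the entries of $\alpha$, so $0\le\Phi(\alpha)\le k$. Put $\theta=(\log W)/12$ and
$$F=D(a)+D(b)+W^3\epsilon+\Phi(\alpha)+\Phi(\beta)-\theta k .$$

The counterexample is a state with $F\le (W\log W)/25+3W-\theta W\le-\theta W/2$. By compactness some state minimizes $F$, and we work with this state. All terms of $F$ but the last are nonnegative, so
$$k\ge W/2,\qquad \epsilon\le\theta/(2W^2). \tag{1}$$

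*Step 1: every entry of $\alpha$ and $\beta$ is at most $K/k$, where $K=6W^{1/12}$.*

Let $q=\alpha(x,y)>0$. We form a random new state. With probability $1-q$, condition on $a(x)\ne y$. With probability $q$, condition on $a(x)=y$ and contract this arc. To contract, delete $x$ and $y$ and, unless $b(y)=x$, give $b$ the new arc $(b^{-1}(x),b(y))$.

On average, the conditioning raises $D(a)$ by the binary entropy of $q$, which is at most $q\log(e/q)$. On average it preserves $\epsilon$ and does not increase $\Phi(\alpha)$.

The contraction lowers $D(a)$ by $\log k$. It does not increase $D(b)$, since it acts on $b$ as a $k$-to-one map. It takes good pairs to good pairs, so it does not increase $\epsilon$. It does not increase $\Phi(\alpha)$. It adds total mass at most one to the surviving entries of $\beta$, so $\Phi(\beta)$ grows by at most one. The last term of $F$ grows by $\theta$.

Minimality now gives
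$$0\le q\bigl(\log(e/q)-\log k+1+\theta\bigr),$$
so $q\le 2e\,2^\theta/k\le K/k$. The argument for $\beta$ is symmetric.

*Step 2: the matrix $\Gamma=\beta\alpha$ satisfies $\operatorname{tr}\Gamma^j\ge1/2$ for some $2\le j=O(K)$.*

The matrix $\Gamma$ is stochastic, with entries at most $K/k$. Its eigenvalues $\lambda$ lie in the unit disc, and one of them is $1$. By Schur's inequality, $\sum|\lambda|^2\le\sum_{y,y'}\Gamma(y,y')^2\le K$. Let $u=\lceil 8K\rceil$ and
$$\psi(z)=\operatorname{Re}\sum_{i=1}^{u}\Bigl(1-\frac{i}{u+1}\Bigr)z^i .$$
The Fejér kernel is nonnegative, so $\psi\ge-1/2$ on the unit circle, and hence on the disc. For $|z|\le1/2$ we have $|\psi(z)|\le2|z|$. Thus $\psi(z)\ge-2|z|$ on the whole disc. Since $\psi(1)=u/2$,
$$\sum_{i=1}^{u}\Bigl(1-\frac{i}{u+1}\Bigr)\operatorname{tr}\Gamma^{2i}=\sum_\lambda\psi(\lambda^2)\ge \frac u2-2K\ge \frac u4 .$$
The coefficients on the left sum to $u/2$, which proves the claim. Fix such a $j$ and put $h=2j-2$.

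*Step 3: revealing a short walk hardly changes the matrices.*

Fix a vertex and follow the arcs of $a\cup b$ from it, forward or backward, for a fixed number of steps not exceeding $h$. Given the resulting walk, $a$ and $b$ are still independent. They therefore form a state, with matrices $\alpha'$ and $\beta'$.

On average, $D(a)+D(b)$ grows by at most $h\log k$, $\epsilon$ is unchanged, and $\Phi(\beta)$ does not grow. By minimality, $\mathbf E[\Phi(\alpha)-\Phi(\alpha')]\le h\log k$. We have the identity
$$\varphi(t)+\varphi'(t)(t'-t)-\varphi(t')=\frac{W(t'-t)^2}{(1+Wt)^2(1+Wt')}.$$
Apply it to corresponding entries of $\alpha$ and $\alpha'$. Since $\mathbf E\alpha'=\alpha$ and $1+W\alpha(x,y)\le3K$, we get
$$\mathbf E\sum_{x,y}\frac{(\alpha'(x,y)-\alpha(x,y))^2}{1+W\alpha'(x,y)}\le\frac{9K^2h\log k}{W}.$$
The denominators sum to $k^2+Wk\le2Wk$. By the Cauchy–Schwarz inequality,
$$\mathbf E\|\alpha'-\alpha\|\le\delta k,\qquad\text{where }\ \delta=5K\sqrt{(h\log k)/k}. \tag{2}$$
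The same bound holds for $\beta$.

*Step 4: the walk closes with probability at least $1/(4k)$.*

Choose $z_0\in Y$ uniformly, independently of $(a,b)$, and let $z_0,z_1,\dots$ be the forward walk. Let $N$ be the transition matrix on $X\cup Y$ with blocks $\alpha$ and $\beta$. Let $N_i$ be the corresponding matrix conditioned on $z_0,\dots,z_i$, and put
$$\eta_i=\mathbf E\|N_i(z_i,\cdot)-N(z_i,\cdot)\|.$$
Then $\eta_0=0$.

Let $1\le i\le h$. Step $i$ of the walk reveals a value of one bijection, and row $z_i$ describes the other. Hence $N_i(z_i,\cdot)=N_{i-1}(z_i,\cdot)$. Put $g(v)=\|N_{i-1}(v,\cdot)-N(v,\cdot)\|$. Since $0\le g\le2$, the means of $g$ under two distributions differ by at most the $\|\cdot\|$-distance between them. By Step 1 and (2),
$$\eta_i=\mathbf E\sum_v N_{i-1}(z_{i-1},v)g(v)\le\eta_{i-1}+\mathbf E\sum_vN(z_{i-1},v)g(v)\le\eta_{i-1}+K\delta .$$
Thus $\eta_i\le iK\delta$.

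The vertex $z_h$ is also uniform in $Y$ and independent of $(a,b)$. The same argument for the backward walk $z_h,\dots,z_0$ gives
$$\mathbf E\|N_h(\cdot,z_0)-N(\cdot,z_0)\|\le hK\delta .$$

For $t_1,t_2\in[0,K/k]$ and $t_1',t_2'\ge0$ we have $t_1't_2'\ge t_1t_2-(K/k)(|t_1'-t_1|+|t_2'-t_2|)$. Since $a$ and $b$ are independent given the walk,
$$k\Pr[z_{h+2}=z_0]=k\,\mathbf E\sum_{x}N_h(z_h,x)N_h(x,z_0)\ge \mathbf E[k\Gamma(z_h,z_0)]-2hK^2\delta .$$

Replace the steps of the walk by steps of the Markov chain $N$, one at a time, starting from the last. The distribution of $(z_0,\dots,z_h)$ moves by at most $\sum_{i<h}\eta_i\le h^2K\delta$ in norm. For the Markov chain, the mean of $k\Gamma(z_h,z_0)$ is $\operatorname{tr}\Gamma^j$. The entries of $k\Gamma$ lie in $[0,K]$, so
$$k\Pr[z_{2j}=z_0]\ge\tfrac12-(h^2+2h)K^2\delta=\tfrac12-O\Bigl(K^{11/2}\sqrt{(\log W)/W}\Bigr)\ge\tfrac14 .$$

Since $j<k$, the event $z_{2j}=z_0$ implies that the pair is bad. Hence $\epsilon\ge1/(4W)$, which contradicts (1). □

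Next we consider $r$-tuples $\mathbf a=(a_1,\dots,a_r)$ and $\mathbf b=(b_1,\dots,b_r)$ of permutations of $W$ elements. Let $\mu$ be uniform on the pairs $(\mathbf a,\mathbf b)$ in which every $(a_i,b_i)$ is good. Let $\nu_i$ be uniform on those in which coordinate $i$ is bad and all others are good, and let $\nu$ be the average of $\nu_1,\dots,\nu_r$. A *rectangle* is the Cartesian product of a set of tuples $\mathbf a$ and a set of tuples $\mathbf b$.

**Lemma 3.** *Every rectangle $R$ satisfies $\mu(R)\le 2rW^3\,\nu(R)+W^{-rW/120}$.*

*Proof.* We condition as in the direct sum argument of [1]. Assume $\mu(R)>W^{-rW/120}$, and draw $(\mathbf a,\mathbf b)$ from $\mu$ conditioned on $R$. Put $C=(W/120+1)\log W$. Then $H(\mathbf a,\mathbf b)\ge 2r\log W!-rC$, so both $H(\mathbf a\mid\mathbf b)$ and $H(\mathbf b\mid\mathbf a)$ are at least $r\log W!-rC$.

Let $V_i=(a_1,\dots,a_{i-1},b_{i+1},\dots,b_r)$. The chain rule gives
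$$\sum_iH(a_i\mid V_i)\ge H(\mathbf a\mid\mathbf b),\qquad \sum_iH(b_i\mid V_i)\ge H(\mathbf b\mid\mathbf a).$$
Hence for some $i$, the deficiencies of $a_i$ and $b_i$ given $V_i=v$ sum to at most $2C$ on average over $v$. Let $S$ be the set of values $v$ for which the sum is at most $4C$. Then $V_i\in S$ with probability at least $1/2$.

Now drop the conditioning on $R$. Under both $\mu$ and $\nu_i$ the coordinates are independent, and those other than $i$ have the same distribution. Given $V_i=v$, the tuples $(a_{i+1},\dots,a_r)$ and $(b_1,\dots,b_{i-1})$ are independent of each other and of coordinate $i$. So there are nonnegative functions $f$ and $g$, depending on $v$, such that under both distributions
$$\Pr[R\mid V_i=v,\ a_i=a,\ b_i=b]=f(a)g(b).$$
Let $\Sigma_0$ and $\Sigma_1$ be the sums of $f(a)g(b)$ over the good and the bad pairs, respectively. Then
$$\mu(R\mid v)=W\Sigma_0/(W!)^2,\qquad \nu_i(R\mid v)\ge\Sigma_1/(W!)^2 .$$

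Fix $v\in S$. Let $a'$ and $b'$ be independent, with distributions proportional to $f$ and $g$. Conditioned on being good, $(a',b')$ is distributed as $(a_i,b_i)$ under $\mu$ given $R$ and $v$. If $(a',b')$ were bad with probability at most $W^{-2}$, concavity of entropy would give
$$D(a')+D(b')\le4C+2W^{-2}\log W!\le (W\log W)/25,$$
contrary to Lemma 2. So $\Sigma_0\le W^2\Sigma_1$, and $\mu(R\mid v)\le W^3\nu_i(R\mid v)$.

Weighting by $\Pr[V_i=v]$ and summing over $S$ gives $\mu(R)/2\le W^3\nu_i(R)\le rW^3\nu(R)$. □

## 5. Problem family

Let $W=\max(\Delta,\lceil\sqrt n\rceil)$, and let $L$ be the largest power of two with $16WL\le n$. Then
$$L\ge2,\qquad WL>n/32,\qquad \log L=\Omega(\log(n/\Delta)). \tag{3}$$
For $1\le t\le L$, obtain $j_t-1$ by reversing the $\log L$ bits of $t-1$. Thus $j_1,\dots,j_L$ is an ordering of $1,\dots,L$.

### 5.1. The network

Below, $1\le i,i'\le W$ and $1\le t\le L$. The *core* of the network has a hub $g$, layer vertices $v(j,i)$ for $0\le j\le L$, and auxiliary vertices $h(t)$, $x(t,i)$, $y(t,i)$, $f(t)$, and $o(i)$. These are at most $8WL\le n/2$ vertices. The arcs are as follows.

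| Type | Arcs | Length |
|---|---|---|
| 1 | from $g$ to every other core vertex | $0$ |
| 2 | $(v(j-1,i),v(j,i))$, $\ (v(j_t-1,i),x(t,i))$, $\ (v(j_t,i),y(t,i))$ | $-1$ |
| 3 | $(h(t),v(0,i))$ | $1-2t$ |
| 4 | $(x(t,i),v(j_t,i'))$ | $-1$ |
| 5 | $(y(t,i),v(0,i'))$ for $i'\ne1$ | $j_t+1-2t$ |
| 6 | $(f(t),o(i))$ | $-t$ |

To lower $d(g)$ repeatedly we use a standard binary counter with $\kappa=\lceil\log M\rceil\le n/4$ stages. Its main vertices are $s=q_0,q_1,\dots,q_\kappa=g$. Stage $i$ joins $q_{i-1}$ to $q_i$ by a direct arc of length $3L\cdot2^{\kappa-i}$ and by a bypass of two arcs of length zero.

We start the counter by labeling along the direct arcs. To decrement it, we take the last stage that uses its direct arc, label along its bypass, and then label along the direct arcs of all later stages. These at most $\kappa+1$ operations are legal and lower $d(g)$ by $3L$. The counter can be decremented $2^\kappa-1$ times.

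Isolated vertices bring the total to $n$. Every cycle of the network contains an arc of type 5.

### 5.2. The executions

An execution consists of *rounds*. A round is specified by permutations $\pi_t$ and $\sigma_t$ of $\{1,\dots,W\}$, for $1\le t\le L$. It begins by starting or decrementing the counter. It then labels along all arcs of type 1, and along all arcs of type 2 in order of the layers of their tails.

The round ends with *steps* $t=1,\dots,L$. Step $t$ labels along the following arcs, each group in order of $i$:

- (a) the arcs $(h(t),v(0,i))$;
- (b) the arcs $(x(t,i),v(j_t,\pi_t(i)))$;
- (c) the arcs $(y(t,i),v(0,\sigma_t(i)))$ with $\sigma_t(i)\ne1$;
- (d) the arcs $(f(t),o(i))$.

A round has at most $\kappa+1+15WL\le2n$ operations.

For a given $t$, let $\lambda_j=\pi_{t'}$ if $j=j_{t'}$ for some $t'\le t$, and let $\lambda_j$ be the identity otherwise. Define
$$\tau_t=\lambda_{j_t}\cdots\lambda_2\lambda_1 .$$

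**Lemma 4.** (i) *For every choice of the permutations, all operations are legal. What the monitor is shown during step $t$ of a given round depends only on $\pi_t$ and $\sigma_t$.*

(ii) *If all pairs $(\tau_t,\sigma_t)$ are good, then $G_p$ is acyclic throughout. If $(\tau_t,\sigma_t)$ is bad, then $G_p$ has a cycle after each of the $W\ge\Delta$ operations in part (d) of step $t$.*

*Proof.* Measure labels relative to $d(g)$. The arcs of type 1 set all core labels to zero. Those of type 2 lower the labels of $v(j,i)$, $x(t,i)$, and $y(t,i)$ to $-j$, $-j_t$, and $-j_t-1$.

In step $t$, part (a) lowers the labels of layer $0$ from at least $2-2t$ to $1-2t$. Part (b) lowers those of layer $j_t$ from $-j_t$ to $-j_t-1$. Part (c) lowers those of layer $0$, except $v(0,1)$, to $-2t$. Part (d) lowers those of the $o(i)$ from $1-t$ to $-t$.

No label falls below $-2L$, so the operations of type 1 are legal again in the next round. The labels between steps do not depend on the permutations. This proves (i).

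Only part (c) can create a cycle. Indeed, counter arcs and arcs of types 1, 3, and 6 lie on no cycle of the network. Arcs of types 2 and 4 are used only when $G_p$ has no arc of type 5.

After part (b), $y(t,\tau_t(i))$ is a descendant of $v(0,i)$. Part (c) makes it the parent of $v(0,\sigma_t\tau_t(i))$, unless $\sigma_t\tau_t(i)=1$. So the cycles of $G_p$ after part (c) correspond to the cycles of $\sigma_t\tau_t$ that avoid $1$. Parts (c) and (d) destroy no cycle. This proves (ii). □

In the *hard distribution*, each round uses uniform permutations $\pi_t$ and uniform $W$-cycles $\gamma_t$, all independent, and sets $\sigma_t=\gamma_t\tau_t^{-1}$. By Lemma 4, $G_p$ never has a cycle.

Halve the interval $\{1,\dots,L\}$ recursively. A *split* is the pair $(I,J)$ of left and right halves of one of the resulting intervals.

**Lemma 5.** *Let $(I,J)$ be a split, and fix $\pi_t$ for all $t\notin I$ up to the end of $J$. Then the map $(\pi_t)_{t\in I}\mapsto(\tau_t)_{t\in J}$ is a bijection.*

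*Proof.* Let $r=|I|$. By bit reversal, the numbers $j_t$ with $t\in I$ are spaced $L/r$ apart, and $j_{t+r}=j_t+L/(2r)$ for $t\in I$. So the product $\tau_{t+r}$ contains $\pi_t$ exactly once. Its other unfixed factors are the $\pi_{t'}$ with $t'\in I$ and $j_{t'}<j_t$. We can therefore solve uniquely for the $\pi_t$ in increasing order of $j_t$. □

## 6. Lower bound

Consider a monitor with delay $\Delta$ and error $n^{-4}$. Fix a round and a split $(I,J)$ with $|I|=r$. Let $P$ and $Q$ be the sets of cells probed during the steps of $I$ and of $J$, respectively.

**Lemma 6.** *Under the hard distribution,*
$$\mathbf E\bigl[\,|P|+|Q|+2w|P\cap Q|\,\bigr]\ge (rW\log W)/480 .$$

*Proof.* Put $B=(rW\log W)/240$. Call a run *cheap* if $|P|+|Q|+2w|P\cap Q|\le B$, and *quiet* if the monitor has not signaled by the end of $J$.

Condition on the monitor's random bits, all choices made before $I$, the $\gamma_t$ with $t\in I$, and the $\pi_t$ with $t\in J$. This fixes the memory $\mathcal M$ at the start of $I$. Put $\mathbf a=(\tau_t)_{t\in J}$ and $\mathbf b=(\sigma_t)_{t\in J}$.

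By Lemmas 4 and 5, $\mathbf a$ determines what the monitor is shown during $I$, and $\mathbf b$ determines what it is shown during $J$. Every pair $(\mathbf a,\mathbf b)$ defines a legal execution up to the end of $J$. Under the hard distribution, the pair has distribution $\mu$.

We write the indicator of the set $\mathcal C$ of cheap and quiet pairs as a weighted sum of rectangles. If the monitor signals before $I$, then $\mathcal C$ is empty, so assume that it does not.

A *certificate* consists of nonnegative integers $u_1,u_2,u_3$ with $u_1+u_2+2wu_3\le B$, a set $\Lambda$ of $u_3$ cells with a value for each, and an arbitrary set $Z$ of cells. Its rectangle is defined by two conditions.

- *Condition on $\mathbf a$.* The monitor does not signal during $I$, $|P|=u_1$, and $\Lambda\subseteq P\subseteq\Lambda\cup Z$. At the end of $I$, the cells of $\Lambda$ hold the listed values.
- *Condition on $\mathbf b$.* Run the steps of $J$ from the memory $\mathcal M$, with the listed values written into $\Lambda$. The monitor does not signal, and it probes exactly $u_2$ distinct cells. These include all of $\Lambda$, and the others lie outside $Z$.

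Suppose both conditions hold. Each cell probed in the second run lies in $\Lambda$ or outside $P$, so it starts with its true contents. By induction on the probes, this run is the true run on $(\mathbf a,\mathbf b)$. Hence $\Lambda=P\cap Q$, and the pair belongs to $\mathcal C$.

Conversely, a pair in $\mathcal C$ determines $u_1,u_2,u_3$, the set $\Lambda$, and its values. With these data, the pair lies in the rectangle exactly when $Z$ contains $P\setminus Q$ and avoids $Q\setminus P$. This holds for a $2^{-(u_1+u_2-2u_3)}$ fraction of the sets $Z$.

Give each certificate the weight $2^{u_1+u_2-2u_3}$ divided by the number of sets $Z$. The weighted indicators of the rectangles then sum to the indicator of $\mathcal C$. There are at most $2^{2wu_3}$ choices of $\Lambda$ and its values, so the total weight is at most $(B+1)^32^B$. Since $W^{-rW/120}=2^{-2B}$, Lemma 3 gives
$$\mu(\mathcal C)\le 2rW^3\,\nu(\mathcal C)+(B+1)^32^{-B}.$$

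Now average over the conditioning. An execution drawn using $\nu$ is independent of the monitor's random bits. By Lemma 4, a quiet run on it is incorrect. So the average of $\nu(\mathcal C)$ is at most $n^{-4}$, while $2rW^3\le n^3$.

It follows that under the hard distribution, the run is both cheap and quiet with probability $o(1)$. It fails to be quiet with probability at most $n^{-4}$. Hence it is cheap with probability at most $1/2$, and the expectation in the lemma is at least $B/2$. □

*Proof of Theorem 1.* On any execution, the correct signaling times form an interval, where never signaling counts as time $\infty$. Run a constant number of independent copies of the monitor, and signal when a majority have signaled. This reduces the error from $n^{-c}$ to $n^{-4}$. It multiplies the expected number of probes by a constant and adds a constant to $w$.

Let $T$ be the number of probes during the steps of one round. Each step belongs to $\log L$ splits, so the sum of $|P|+|Q|$ over all splits is at most $T\log L$.

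Charge each cell of $P\cap Q$ to its first probe in $J$. The preceding probe of that cell is in $I$, and two steps are separated by only one split. So no probe is charged twice, and the sum of $|P\cap Q|$ over all splits is at most $T$.

The sum of $r$ over all splits is $(L/2)\log L$. By Lemma 6,
$$(\log L+2w)\,\mathbf E[T]\ge \frac{WL\log W\log L}{960}.$$
Since $\log W\ge(\log n)/2$ and $w=O(\log n)$, (3) gives $\mathbf E[T]=\Omega(n\log(n/\Delta))$. Taking $\lfloor M/(2n)\rfloor$ rounds proves (i).

For (ii), use one round, replace the counter by isolated vertices, and let $s=g$. Among the arcs of types 4 and 5, keep only those that the round uses. At most $15WL\le n$ arcs remain. Order the arc list of $g$ so that pass zero queues

- first the layers $0,\dots,L$;
- then $h(t)$, the $x(t,i)$, the $y(t,i)$, and $f(t)$, for each $t$ in turn;
- and last the $o(i)$.

Passes zero and one then examine every arc once and perform exactly the operations of the round. This is true for every choice of the permutations, including the choices drawn using $\nu$. The argument above therefore applies unchanged. □

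## 7. Upper bounds

### 7.1. Batched search

Theorem 2 follows from known techniques. We use Euler tour trees [8], for which a randomized bound of the same form on batches of updates appears in [15]. We include a deterministic argument for completeness.

*Proof of Theorem 2.* Divide the operations into batches of $\Delta$, and test $G_p$ for a cycle after each batch. This gives delay $\Delta$.

Attach all vertices without a parent to a dummy root. Represent the tree at the start of a batch by its Euler tour, with an opening and a closing parenthesis for each vertex. Store the tour in the leaves of a 2–3 tree.

At the end of the batch, let $U$ consist of the dummy root, the relabeled vertices, and their new parents. The paths from the $O(\Delta)$ parentheses of $U$ to the root of the 2–3 tree contain $O(\Delta\log(2n/\Delta))$ nodes in all. Traversing these nodes sorts the parentheses. This gives each non-root vertex of $U$ its nearest proper ancestor in $U$ in the old tree.

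Let each relabeled vertex point to its new parent, and each other non-root vertex of $U$ to this ancestor. The resulting graph has a cycle if and only if $G_p$ does, and it can be tested in $O(\Delta)$ time.

If there is no cycle, cut the tour before and after each parenthesis of $U$, and keep the pieces in a doubly linked list. For each relabeled vertex, remove the stretch from its opening to its closing parenthesis. Then insert each stretch after the opening parenthesis of the new parent. This determines the new order of the pieces in $O(\Delta)$ time.

To update the 2–3 tree, split it recursively at the median cut, and concatenate the pieces in a balanced binary pattern. Depth $i$ of either recursion involves at most $2^i$ operations on disjoint lists of total length $O(n)$. By concavity these take $O(2^i\log(2+n/2^i))$ time. The sum over all depths is $O(\Delta\log(2n/\Delta))$. □

### 7.2. History search

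A cycle of $G_p$ can vanish between two searches, and amortized search may then stop much later [4]. The following strategy avoids this. It is not a monitor in our sense, because it may find a negative cycle before $G_p$ has had one.

**Theorem 3.** *There is a strategy that leaves the execution unchanged, takes $O(n+M)$ time on $M$ operations, and stops only when it has found a negative cycle of $G$. It stops at most $n$ operations after $G_p$ first has a cycle.*

*Proof.* Use batches of $n$ operations. The *history graph* of a batch has one node, called a *version*, for each finite label that a vertex holds during the batch. It has three kinds of arcs.

1. Each arc $(u,v)$ of $G_p$ at the start of the batch gives an arc of length $\ell(u,v)$ between the initial versions of $u$ and $v$.
2. Each operation on $(u,v)$ gives an arc of length $\ell(u,v)$ from the current version of $u$ to the new version of $v$.
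3. Each new version has an arc of length zero to the preceding version of the same vertex, if there is one.

The graph has size $O(n)$. We search it for a cycle at the end of the batch.

The *reduced cost* of an arc is its length plus the label of its tail minus the label of its head. It is nonpositive for the first kind by Lemma 1, zero for the second, and negative for the third. So a cycle that contains an arc of the third kind is negative.

Arcs of the second kind lead to later versions. Any other cycle therefore uses only arcs of the first kind, and is negative by Lemma 1. In both cases we get a negative closed walk in $G$, from which a negative cycle can be extracted in $O(n)$ time.

Suppose $G_p$ has a cycle at some moment of the batch, and let $(u,v)$ be one of its arcs. The current version of $v$ is entered by an arc from some version of $u$. That version is reachable from the current version of $u$ by arcs of the third kind. Joining these paths gives a closed walk in the history graph, so the search succeeds. □

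## 8. Subtree disassembly

Tarjan's algorithm [14] is the Bellman–Ford–Moore algorithm with one change. When $d(v)$ decreases, the proper descendants of $v$ are removed from the tree and marked *unreached* until their own labels decrease. An unreached vertex that comes off the queue is not scanned.

This strategy escapes Theorem 1 by changing the execution. In the experiments of [4] the change is usually a large gain. Inputs on which Tarjan's algorithm is slow are known [3]. We show that the disassembly itself can be the cause.

**Theorem 4.** *For every even $k\ge4$ there is an acyclic network with $n=3k+6$ and $m=\Theta(k^2)$, and an order of its arc lists, with the following property. The Bellman–Ford–Moore algorithm scans each vertex at most twice, while Tarjan's algorithm takes $\Omega(nm)$ time.*

*Proof.* The vertices are $s,y,y',z,z',h$, and $v_i,u_i,t_i$ for $1\le i\le k$. The arc lists are as follows, with lengths in parentheses.

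| Tail | Heads, in order |
|---|---|
| $s$ | $y\ (1)$, $y'\ (0)$ |
| $y$ | $z\ (0)$ |
| $y'$ | $y\ (0)$, $z'\ (0)$ |
| $z$ | $v_1,\dots,v_k\ (2)$ |
| $z'$ | $v_k,\dots,v_1\ (0)$ |
| $v_i$ | $h\ (0)$ if $i$ is even; then $v_{i+1}\ (-1)$ if $i<k$ |
| $h$ | $u_1,\dots,u_k\ (0)$ |
| $u_i$ | $t_1,\dots,t_k\ (0)$ |

Both algorithms scan $s,y,y'$, after which the queue is $z,y,z'$.

The Bellman–Ford–Moore algorithm next scans $z$, which queues $v_1,\dots,v_k$ in this order. It then scans $y,z',v_1,\dots,v_k,z,h$, the $u_i$, and the $t_i$, and terminates.

In Tarjan's algorithm, the scan of $y'$ makes $z$ unreached, so $z$ is skipped. The $v_i$ are queued by $z'$, in reverse order and with label zero. The later scan of $z$ changes nothing.

The scan of $v_k$ makes $h$ a child of $v_k$ with label zero. For $i<k$, the scan of $v_i$ lowers $d(v_{i+1})$ to $-1$ and disassembles the subtree of $v_{i+1}$. After $v_1$ is scanned, the queue is $h,v_k,\dots,v_2$, and all of these except $v_2$ are unreached.

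Suppose that $v_i$, with $i$ even, is scanned with label $1-i$ while the rest of the queue holds only vertices $t_j$. This is the case for $i=2$. The next scans are those of $h$, of $v_{i+1}$ if $i<k$, and of all the $u_j$. If $i<k$, the same situation then holds for $v_{i+2}$. Hence each of the $k^2$ arcs leaving the $u_j$ is examined $k/2$ times. □

Tarjan's algorithm runs in $O(nm)$ time, so a slowdown of order $n$ is the largest possible.

## 9. Concluding remarks

Among strategies that leave the labeling algorithm alone and wait for a cycle of $G_p$, amortized search and dynamic trees cannot be asymptotically improved. A strategy that is both cheap and immediate must give up an assumption of Theorem 1. For example, it may alter the execution, look ahead in it, or accept other evidence of a negative cycle.

Our proof leaves two questions open. The first is whether Theorem 1 holds for constant error probability. The factor $2rW^3$ in Lemma 3 restricts us to polynomially small error.

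The second concerns strategies that may stop whenever the arcs seen so far contain a negative cycle, but must stop by the first cycle of $G_p$. Our hard networks can contain negative cycles, so Theorem 1 does not apply to these strategies. Theorem 3 achieves constant cost with a lag of $n$ operations. We do not know whether $o(\log n)$ cost is possible with no lag.
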